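# A sharp step size threshold for the deep BSDE filter with sparse observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep BSDE filter is studied when the time $T$ between observations is long. The signal has unit diffusion, a smooth periodic drift $\mu$ that is not divergence free, and a prior with polynomial tails. For $N\ge T^2$ time steps, the threshold above which all near-minimizers of the loss give an accurate first prediction is shown to be $N=e^{|\Lambda|T}$, up to polynomial factors. Here $\Lambda$ is a principal eigenvalue that depends on the periodic auxiliary drift $b$. It is positive for both drifts in use, $b=-\mu$ and $b=\mu$, and below the threshold the learned density then collapses to zero, even under exact minimization. It vanishes for $b=2\mu$, and polynomially many steps suffice.

## 1. Introduction

The object of this paper is a diffusion that is observed at widely spaced times:

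$$S_t=S_0+\int_0^t\mu(S_s)\,ds+B_t,\qquad t\in[0,KT],\tag{1}$$

$$O_k=h(S_{kT})+V_k,\qquad k=1,\dots,K.\tag{2}$$

The process $B$ is a $d$-dimensional Brownian motion, $S_0$ has density $\pi_0$, the $V_k$ are independent noise variables, and $T$ is the observation gap. The filtering density is obtained by solving the Fokker–Planck equation across each gap and multiplying by the likelihood.

Bågmark, Andersson and Larsson [4] solve the Fokker–Planck equation with the deep Backward Stochastic Differential Equation (BSDE) method [11]. The predicted density is the initial value $w$ of a recursion that is trained to end at the previous filtering density. The recursion takes $N$ steps of size $\tau=T/N$ along an auxiliary diffusion with drift $b$. For $b=-\mu$, [4, Theorem 3.1] bounds the uniform error by a constant times the sum of $\tau^{1/2}$ and terminal residuals. It does not track the dependence on $T$, and it does not say how fine the grid must be before minimizing the loss gives the right density.

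We answer this question for smooth periodic $\mu$ and $b$ with $\operatorname{div}\mu\not\equiv0$. The answer depends on the principal periodic eigenvalue $\Lambda$ of

$$\tfrac12\Delta+b\cdot\nabla+2\operatorname{div}\mu.\tag{3}$$

A near-minimizer is a choice of functions whose loss is at most twice the infimum. We assume that $N\ge T^2$, and the contributions are the following.

1. For priors with polynomial tails, we prove that the threshold for accuracy of all near-minimizers in the first prediction is $N=e^{|\Lambda|T}$, up to powers of $T$. The error is measured in $L^2(\pi_0)$. If $\Lambda>0$, then below the threshold every near-minimizer has $w\approx0$. Euler's method itself has error $O(\tau T)$.
2. We show that $\Lambda>0$ both for the drift $b=-\mu$ of [4] and for the drift $b=\mu$ of [6]. Among the multiples of $\mu$, only $b=2\mu$ gives $\Lambda=0$. With this drift and the same priors, polynomially many steps suffice for any fixed number of observations.
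3. We give examples in which the collapse occurs with a Gaussian prior, in which normalization does not repair it, and in which a large fixed gap requires exponentially many steps in the dimension.

The lower bounds concern the population loss over all continuous functions. They are therefore not caused by limited network size, sampling error or local minima.

### 1.1. Deep BSDE methods

*Error bounds.* A posteriori estimates for the terminal loss go back to Bender and Steiner [7]. Han and Long [12] proved them for weakly coupled systems and also bounded the optimal loss from above; see [14] for an extension. These bounds come from Gronwall arguments, which allow exponential growth in $T$ and do not decide whether it occurs. The related deep splitting filter converges with order one for fixed $T$ [5].

*Observed failures.* Divergence of the deep BSDE method on longer horizons was reported numerically in [13]. Bad global minima, and their sensitivity to the forward drift, were found numerically in [1, 2]. Park and Tu [15] showed that the Euler scheme adds a Hessian term to one-step losses, whereas this term vanishes from the full-horizon loss as $\tau\to0$. The same term drives our lower bound. Cheng, Li and Xiong [10] proved that gradients of the terminal loss are attenuated under a pathwise damping assumption, which resembles our case $\Lambda<0$. We know of no earlier sharp bound on the number of steps in terms of the horizon.

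*Quadratic hedging.* Our decomposition of the loss adapts the quadratic value functions of mean–variance hedging [8, 9], and its weight is analogous to the opportunity process of [9]. The number $\Lambda$ is a second moment Lyapunov exponent in the sense of [3].

### 1.2. Outline of the paper

Section 2 contains the assumptions, the sign of $\Lambda$, and an exact decomposition of the loss. The threshold is proved in Section 3. The examples are in Section 4, and Section 5 discusses the scope of the results.

## 2. The BSDE formulation and its growth rate

### 2.1. Notation

We write $\langle x\rangle=(1+|x|^2)^{1/2}$, $Q_r=(-r,r)^d$ and $\Lambda_\pm=\max(\pm\Lambda,0)$. The norm of $L^2(\pi_0\,dx)$ is denoted by $\|\cdot\|$. The space $C_b^\infty$ consists of the bounded functions whose derivatives are all bounded.

Positive constants $c,C$ may depend on the model, on $b$ and on $K$, but never on $T$, $N$ or the trained functions. The notation $A\lesssim A'$ means $A\le CT^CA'$. Throughout,

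$$T\ge T_0,\qquad N\ge T^2,\qquad \tau=T/N\le 1/T,\qquad M=\lfloor1/\tau\rfloor,$$

where $T_0$ is a sufficiently large constant. In particular, $\tau$ is small.

### 2.2. The filtering problem and the principal eigenvalue

Let $L(o,x)$ be the likelihood in (2). The first two of the following conditions are standing assumptions. The third is assumed only where stated.

(i) **Periodicity.** The fields $\mu$ and $b$ are smooth and $2\ell$-periodic in each variable, and $\operatorname{div}\mu\not\equiv0$.

(ii) **Smooth data.** The prior $\pi_0\in C_b^\infty$ is positive, and $L(o,\cdot)\in C_b^\infty$ with bounds uniform in $o$.

(iii) **Polynomial tails.** For some $q>d$, we have $c\langle x\rangle^{-q}\le\pi_0(x)\le C\langle x\rangle^{-q}$.

Conditions (i) and (ii) imply those of [4]. Since $\operatorname{div}\mu$ has mean zero, it is not constant.

Let $A^*f=\frac12\Delta f-\operatorname{div}(\mu f)$. The unnormalized filtering densities are

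$$p_0=\pi_0,\qquad p_{k+1}=L(o_{k+1},\cdot)\,e^{TA^*}p_k.$$

We denote the first prediction by $p=e^{TA^*}\pi_0$.

By the Krein–Rutman theorem, an operator $\frac12\Delta$ plus smooth periodic lower order terms has exactly one eigenvalue with a positive periodic eigenfunction. For (3) we call these $\Lambda$ and $\varphi$. For $f\mapsto\frac12\Delta f-\operatorname{div}(bf)$, integration over a period shows that the eigenvalue is zero, and we call the eigenfunction $k_b$. The function $k_\mu$ is defined in the same way.

**Proposition 2.1.** *If $b=\beta\mu$ with $\beta\in\mathbb R$, then $\Lambda$ has the sign of $2-\beta$.*

*Proof.* Put $r=\beta/2$ and multiply the eigenvalue equation by $\varphi^{r-1}$. The lower order terms become $2\operatorname{div}(\mu\varphi^r)$. Integration over a period gives

$$\Lambda\int_{Q_\ell}\varphi^r\,dx=\frac{2-\beta}4\int_{Q_\ell}\varphi^{r-2}|\nabla\varphi|^2\,dx.$$

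The function $\varphi$ is not constant, because $\operatorname{div}\mu$ is not. ∎

### 2.3. Optimization formulation

Consider one prediction step with terminal function $g$. The driver in [4] is $f_b(x,u,v)=-u\operatorname{div}\mu(x)-(\mu+b)(x)\cdot v$. With

$$\alpha=1+\tau\operatorname{div}\mu,\qquad \Phi(x)=x-\tau\mu(x),$$

the scheme of [4] reads

$$\begin{aligned}X_{n+1}&=X_n+\tau b(X_n)+\sqrt\tau\,\xi_n,& X_0&\sim\pi_0,\\ Y_{n+1}&=\alpha(X_n)Y_n+v_n(X_n)\cdot\big(X_{n+1}-\Phi(X_n)\big),& Y_0&=w(X_0),\end{aligned}\tag{4}$$

where the $\xi_n$ are independent standard normal vectors. The loss and its infimum over continuous $w,v_0,\dots,v_{N-1}$ are

$$J(w,v)=\mathbb E|Y_N-g(X_N)|^2,\qquad J_*=\inf J.$$

A pair $(w,v)$ is a *near-minimizer* if $J(w,v)\le2J_*$. The first prediction has $g=\pi_0$.

An error made at step $n$ is multiplied by $D_n=\prod_{j=n}^{N-1}\alpha(X_j)$ before it enters the loss. This leads to the weight

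$$H_n(x)=\mathbb E[D_n^2\mid X_n=x].$$

**Proposition 2.2.** *Suppose that $J(w,v)<\infty$. There are measurable functions $\psi_0,\dots,\psi_N=g$, which do not depend on $w$, with the following property. Put*

$$r_n(x,y)=\alpha(x)\psi_n(x)+v_n(x)\cdot(y-\Phi(x))-\psi_{n+1}(y),\tag{5}$$

*and abbreviate $r_n(X_n,X_{n+1})$ by $r_n$. Then*

$$J(w,v)=\mathbb E\big[H_0(X_0)(w-\psi_0)^2(X_0)\big]+\sum_{n=0}^{N-1}\mathbb E\big[H_{n+1}(X_{n+1})\,r_n^2\big],\tag{6}$$

$$\mathbb E\big[H_{n+1}(X_{n+1})\,r_n\mid X_n\big]=0.\tag{7}$$

*Proof.* By (4), $Y_N-g(X_N)=D_nY_n-G_n$, where $G_n$ is a function of $X_n,\dots,X_N$. Since $J$ is finite and $D_n$ is bounded, conditioning on $X_0,\dots,X_n$ shows that $\mathbb E[G_n^2\mid X_n]<\infty$ almost surely. Completing the square in $y$ defines $\psi_n$ and $s_n\ge0$ almost everywhere by

$$\mathbb E[(D_ny-G_n)^2\mid X_n=x]=H_n(x)(y-\psi_n(x))^2+s_n(x).$$

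By the Markov property, the left-hand side also equals

$$\mathbb E\Big[H_{n+1}(X_{n+1})\big(\alpha(x)(y-\psi_n(x))+r_n\big)^2+s_{n+1}(X_{n+1})\,\Big|\,X_n=x\Big].$$

We compare coefficients in $y-\psi_n(x)$. The linear terms give (7). The constant terms give

$$s_n(X_n)=\mathbb E[H_{n+1}(X_{n+1})r_n^2+s_{n+1}(X_{n+1})\mid X_n].$$

Since $s_N=0$, summation gives (6). ∎

This proof does not use periodicity.

## 3. Error analysis

Section 3.1 bounds the loss from both sides, and Section 3.2 deduces the threshold. The reason for the collapse can be read from (6). The early residuals $r_n$ have weight of order $e^{\Lambda T}$. They can be negligible only if the $\psi_n$ are almost affine, and the dynamics preserves no nonzero affine function. Predicting zero is then cheaper than predicting correctly.

### 3.1. Inequalities for the loss

**Lemma 3.1.** *For $0\le n\le N$,*

$$c\,e^{\Lambda(T-n\tau)}\le H_n\le C\,e^{\Lambda(T-n\tau)},\qquad |\nabla H_n|\le C\,e^{\Lambda(T-n\tau)}.$$

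*Proof.* We have $H_n=\mathcal G^{N-n}1$ for the positive operator

$$\mathcal Gf(x)=\alpha(x)^2\,\mathbb Ef(x+\tau b(x)+\sqrt\tau\xi_0).$$

Taylor's formula gives $\mathcal G\varphi=(1+\tau\Lambda+O(\tau^2))\varphi$. The bounds on $H_n$ follow from $c\varphi\le1\le C\varphi$ and $N\tau^2\le1$.

If $N-n\le M$, the gradient bound follows by differentiating $D_n^2$ along each path. Indeed, $|\nabla\alpha|\le C\tau$, and the derivative of the chain with respect to its starting point is bounded by $(1+C\tau)^M\le C$.

Otherwise $H_n=\mathcal G^MH_{n+M}$, and we use a discrete Bismut formula. Write $\mathcal G^Mf(x+\epsilon e)$, with $|e|=1$, as an integral over $x_1,\dots,x_M$. Shift $x_j$ by $(1-j/M)\epsilon e$ and differentiate at $\epsilon=0$. This gives

$$\partial_e\mathcal G^Mf(x)=\mathbb E\Big[f(X_M)\,\Xi\prod_{j<M}\alpha(X_j)^2\,\Big|\,X_0=x\Big],$$

where

$$\Xi=\sum_{j<M}\Big(2\big(1-\tfrac jM\big)\partial_e\log\alpha(X_j)+\frac{\xi_j}{\sqrt\tau}\cdot\Big(\frac eM+\tau\big(1-\tfrac jM\big)\partial_eb(X_j)\Big)\Big).$$

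The first summands are $O(\tau)$. The second are martingale differences with variance $O(\tau)$. Hence $\|\nabla\mathcal G^Mf\|_\infty\le C\|f\|_\infty$, which completes the proof. ∎

Let $\rho_n$ be the density of $X_n$, with the chain continued beyond step $N$. The map $\Psi=\mathrm{id}+\tau b$ is a diffeomorphism, and

$$\rho_{n+1}=\mathcal R_b\rho_n,\qquad \mathcal R_bf(y)=\mathbb E\Big[\frac f{\det D\Psi}\big(\Psi^{-1}(y+\sqrt\tau\xi_0)\big)\Big].\tag{8}$$

We also use the Euler prediction operator

$$Pf(x)=\alpha(x)^{-1}\,\mathbb Ef(\Phi(x)+\sqrt\tau\xi_0).$$

**Lemma 3.2.** *Assume (iii). Then*

$$cT^{-q}\pi_0\le\rho_n\le CT^q\pi_0\quad(n\le KN),\qquad \|P^nf\|\lesssim\|f\|\quad(n\le N).\tag{9}$$

*If $g\in C_b^\infty$, then $e^{tA^*}g$ and each of its derivatives are bounded uniformly in $t\ge0$, and*

$$\|P^Ng-e^{TA^*}g\|_\infty\le C\tau T.\tag{10}$$

*The constants depend on $g$ only through bounds on $g$ and its derivatives.*

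*Proof.* Let $m(x)=\langle x/T\rangle^{-q}$, so that $cT^{-q}m\le\pi_0\le Cm$. Each derivative of $m$ of positive order is $O(m/T)$, and $m(x+z)\le e^{q|z|}m(x)$. For $f=mk_b$, Taylor's formula and $\tau\le1/T$ give

$$\mathcal R_bf=f+\tau\big(\tfrac12\Delta f-\operatorname{div}(bf)\big)+O(\tau^2m)=(1+O(\tau/T))f.$$

Iterating at most $KN$ times gives $cT^{-q}m\le\rho_n\le Cm$. This proves the first part of (9).

In the same way, $Pk_\mu=(1+O(\tau^2))k_\mu$, so $P^n1\le C$. The adjoint of $P$ in $L^2(dx)$ satisfies

$$P^*m=\mathcal R_{-\mu}(m/\alpha)=m+\tau\big(\tfrac12\Delta m+\mu\cdot\nabla m\big)+O(\tau^2m)=(1+O(\tau/T))m.$$

Since $(P^nf)^2\le(P^n1)P^n(f^2)$, we obtain $\int(P^nf)^2m\le C\int f^2m$. This proves the second part of (9).

Comparison with multiples of $k_\mu$ bounds $e^{tA^*}g$ uniformly in $t$. Parabolic regularity on unit time intervals then bounds its derivatives. Consequently $e^{(t+\tau)A^*}g=Pe^{tA^*}g+O(\tau^2)$ uniformly. Summing these errors and using $P^n1\le C$ gives (10). ∎

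The next lemma is the core of the lower bounds. It is deterministic and local, and it assumes no regularity of the trained functions.

**Lemma 3.3.** *Let $\bar\mu=\|\mu\|_\infty$ and $R=3\ell+2\bar\mu+1$. For arbitrary measurable functions $\psi_0,\dots,\psi_M$ and $v_0,\dots,v_{M-1}$, define $r_n$ by (5) and put*

$$\varepsilon_n^2=\int_{Q_R}\int_{|z|\le2}r_n\big(x,\Phi(x)+\sqrt\tau z\big)^2\,dz\,dx.$$

*Then*

$$\|\psi_0\|_{L^2(Q_\ell)}^2+\|\psi_M\|_{L^2(Q_\ell)}^2\le\frac C\tau\sum_{n<M}\varepsilon_n^2.$$

*Proof.* Put $\delta^2=\tau^{-1}\sum_{n<M}\varepsilon_n^2$, which we may assume is finite. Let

$$U=Q_{3\ell+\bar\mu},\qquad U'=Q_{R-1},\qquad U''=Q_{R-1/2}.$$

For $n\le M$, the iterate $\Phi^n$ is a diffeomorphism with Jacobian between $c$ and $C$, and it moves points by at most $\bar\mu$. Thus $Q_{3\ell}\subset\Phi^n(U)\subset U'$.

*Step 1: the functions are almost affine and almost transported.* Write $\tilde r(x,z)=r_n(x,\Phi(x)+\sqrt\tau z)$, so that

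$$\psi_{n+1}(\Phi(x)+\sqrt\tau z)=\alpha(x)\psi_n(x)+\sqrt\tau\,v_n(x)\cdot z-\tilde r(x,z).$$

Since $\varepsilon_n<\infty$, the function $\psi_{n+1}$ is locally square integrable on $Q_{R-1/4}$. Let $\kappa$ be a smooth even probability density supported in the unit ball, and set

$$\bar\psi(y)=\int\kappa(z)\psi_{n+1}(y+\sqrt\tau z)\,dz.$$

Averaging against $\kappa$ preserves affine functions, and $D^2\kappa$ annihilates them. Hence, for almost every $x\in Q_R$ and $|z|\le1$,

$$\begin{aligned}\bar\psi(\Phi(x))-\alpha(x)\psi_n(x)&=-\int\kappa(z')\tilde r(x,z')\,dz',\\ \tau D^2\bar\psi(\Phi(x))&=-\int D^2\kappa(z')\tilde r(x,z')\,dz',\\ (\psi_{n+1}-\bar\psi)(\Phi(x)+\sqrt\tau z)&=\int\kappa(z')\tilde r(x,z+z')\,dz'-\tilde r(x,z).\end{aligned}$$

We square the last two identities and integrate over $x$ and $z$. This yields

$$\tau\|D^2\bar\psi\|_{L^2(U'')}+\|\psi_{n+1}-\bar\psi\|_{L^2(U'')}\le C\varepsilon_n.$$

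Poincaré's inequality and the first identity now show that, for some affine function $\lambda_{n+1}$,

$$\|\psi_{n+1}-\lambda_{n+1}\|_{L^2(U')}\le\frac{C\varepsilon_n}\tau,\qquad\|\alpha\psi_n-\psi_{n+1}\circ\Phi\|_{L^2(U')}\le C\varepsilon_n.\tag{11}$$

*Step 2: transport to time zero.* Let $\gamma_n=\prod_{j<n}(\alpha\circ\Phi^j)^{-1}$, so that $c\le\gamma_n\le C$. Telescoping the second bound in (11) gives

$$\|\psi_0-\gamma_n\,\psi_n\circ\Phi^n\|_{L^2(U)}\le C\sum_{j<M}\varepsilon_j\le C\delta,\qquad n\le M.\tag{12}$$

In particular, $\psi_0\in L^2(U)$. By the first bound in (11), the numbers $\delta_n=\|\psi_0-\gamma_n\,\lambda_n\circ\Phi^n\|_{L^2(U)}$ satisfy $\delta_n\le C(\delta+\varepsilon_{n-1}/\tau)$. Therefore

$$\tau\sum_{n=1}^M\delta_n^2\le C\delta^2.$$

Let $F_t$ be the flow of $-\mu$, and put $a_t=\exp(-\int_0^t\operatorname{div}\mu\circ F_s\,ds)$. Define

$$E_t=\{a_t\,\lambda\circ F_t:\lambda\text{ affine}\}\subset L^2(U).$$

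If $|t-n\tau|\le\tau$, then $|\Phi^n-F_t|+|\gamma_n-a_t|\le C\tau$. The coefficients of $\lambda_n$ are bounded by $C(\|\psi_0\|_{L^2(U)}+\delta_n)$. It follows that

$$\int_0^1\operatorname{dist}(\psi_0,E_t)^2\,dt\le C\delta^2+C\tau^2\|\psi_0\|_{L^2(U)}^2.\tag{13}$$

*Step 3: no function is close to all the spaces $E_t$.* We claim that

$$\int_0^1\operatorname{dist}(\psi,E_t)^2\,dt\ge c\|\psi\|_{L^2(U)}^2,\qquad\psi\in L^2(U).\tag{14}$$

The orthogonal projections $\Pi_t$ onto $E_t$ have rank $d+1$ and are continuous in $t$. Thus $\Pi=\int_0^1\Pi_t\,dt$ is compact and $0\le\Pi\le I$. The left-hand side of (14) is the quadratic form of $I-\Pi$. If (14) fails, then $\Pi$ has eigenvalue one, so a nonzero function belongs to every $E_t$.

This function is an affine $\lambda$, because it belongs to $E_0$. Moreover, $(\lambda/a_t)\circ F_t^{-1}$ is affine on $Q_{3\ell}$ for every $t\in[0,1]$. Its derivative at $t=0$ is

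$$\lambda\operatorname{div}\mu+\mu\cdot\nabla\lambda,$$

which must then be affine too. For $x\in Q_\ell$, the difference of its values at $x+2\ell e_i$ and $x$ is $2\ell\,(\partial_i\lambda)\operatorname{div}\mu(x)$. This difference must be constant in $x$, so $\nabla\lambda=0$. Now $\lambda\operatorname{div}\mu$ is affine and periodic, hence constant. This forces $\lambda=0$, a contradiction, and (14) is proved.

For small $\tau$, (13) and (14) give $\|\psi_0\|_{L^2(U)}\le C\delta$. The bound for $\psi_M$ follows from (12). ∎

**Proposition 3.1.** *There is a constant $R'$ such that, with $\pi_0^-(x)=\inf_{|y-x|\le R'}\pi_0(y)$, every terminal function $g$ and every pair $(w,v)$ satisfy*

$$J(w,v)\ge c\,\tau e^{\Lambda T}\int w^2\,\pi_0^-\,dx.\tag{15}$$

*Under (iii), we have $\pi_0^-\ge c\pi_0$, and also*

$$J(w,v)\ge c\,\tau T^{-q}\|g\|_{L^2(Q_\ell)}^2.\tag{16}$$

*The constants do not depend on $g$.*

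*Proof.* We may assume that $J$ is finite. Given $X_n=x$, the variable $(X_{n+1}-\Phi(x))/\sqrt\tau$ is normal with identity covariance and mean $O(\sqrt\tau)$. Its density is bounded below on $\{|z|\le2\}$. Hence

$$\mathbb E\big[H_{n+1}(X_{n+1})r_n^2\,\mathbf 1_{Q_R}(X_n)\big]\ge c\,\varepsilon_n^2\,\inf_{Q_{R+1}}H_{n+1}\,\inf_{Q_R}\rho_n.\tag{17}$$

For $n\le M$, iteration of (8) gives $\rho_n(y)\ge c\,\mathbb E\pi_0(y')$. Here the random point $y'$ satisfies

$$|y'-y|\le\|b\|_\infty+\sqrt\tau\,\Big|\sum_{j<n}\xi_j\Big|.$$

The last term is at most one with probability at least $c$. Thus $\rho_n\ge c\underline\pi$ on $Q_R$, where $\underline\pi$ is the infimum of $\pi_0$ over $Q_{R+\|b\|_\infty+1}$.

Let $J_{\rm loc}$ be the right-hand side of (6), with the first term restricted to $X_0\in Q_R$ and the $n$th summand restricted to $X_n\in Q_R$. Lemma 3.3, (17) and $w^2\le2(w-\psi_0)^2+2\psi_0^2$ give

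$$\tau\,\underline\pi\,\Big(\min_{n\le M}\inf_{Q_{R+1}}H_n\Big)\|w\|_{L^2(Q_\ell)}^2\le CJ_{\rm loc}.\tag{18}$$

For $R'$ large, $\pi_0^-\le\underline\pi$ on $Q_\ell$. The same estimates hold after translation by any point of $2\ell\mathbb Z^d$, and the translates of $Q_R$ have bounded overlap. Summing (18) and using Lemma 3.1 proves (15).

For (16), apply Lemma 3.3 to $\psi_{N-M},\dots,\psi_N=g$ and use (17). For these indices, $H_n\ge c$, and $\rho_n\ge cT^{-q}$ on $Q_R$ by (9). ∎

We turn to the bounds in the other direction. The orthogonality relation (7) replaces Gronwall's inequality, which is why no additional exponential factor appears.

**Proposition 3.2.** *Assume (iii). For $g\in L^2(\pi_0)$ and every pair $(w,v)$,*

$$\|w-P^Ng\|\lesssim e^{\Lambda_-T/2}J(w,v)^{1/2}.\tag{19}$$

*If $g\in C_b^\infty$ and $u_n=e^{(T-n\tau)A^*}g$, then*

$$J_*\le J\big(u_0,(\nabla u_n)_n\big)\le C\tau T^2e^{\Lambda_+T}.\tag{20}$$

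*Proof.* We may again assume that $J$ is finite. Put $\theta=-(\mu+b)$ and

$$Z_n=\exp\big(\sqrt\tau\,\theta(X_n)\cdot\xi_n-\tfrac\tau2|\theta(X_n)|^2\big).\tag{21}$$

Weighting by $Z_n$ changes the conditional law of $X_{n+1}$ to $\mathcal N(\Phi(X_n),\tau I)$. With $\eta_n=\psi_n-P\psi_{n+1}$, equations (5) and (7) therefore give

$$\alpha(x)\eta_n(x)=\mathbb E[Z_nr_n\mid X_n=x]=\mathbb E\Big[\Big(Z_n-\frac{H_{n+1}(X_{n+1})}{H_{n+1}(x)}\Big)r_n\,\Big|\,X_n=x\Big].$$

Both $Z_n$ and, by Lemma 3.1, the quotient are $1+O(\sqrt\tau)$ in conditional mean square. Hence $\eta_n(x)^2\le C\tau\,\mathbb E[r_n^2\mid X_n=x]$. From (6), (9) and $H_n\ge ce^{-\Lambda_-T}$ we obtain

$$\sum_{n<N}\|\eta_n\|^2\lesssim\tau e^{\Lambda_-T}J,\qquad\|w-\psi_0\|^2\lesssim e^{\Lambda_-T}J.$$

Now $\psi_0-P^Ng=\sum_{n<N}P^n\eta_n$. The bound (9), the Cauchy–Schwarz inequality and $N\tau=T$ prove (19).

For (20), take $w=u_0$ and $v_n=\nabla u_n$, and put $e_n=Y_n-u_n(X_n)$. Then $e_0=0$ and $e_{n+1}=\alpha(X_n)e_n+\zeta_n$. Taylor's formula and the Fokker–Planck equation give

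$$\zeta_n=\tfrac\tau2\big(\Delta u_n(X_n)-\xi_n^\top D^2u_n(X_n)\xi_n\big)+O\big(\tau^{3/2}(1+|\xi_n|^3)\big).$$

The leading term is conditionally centered. By Lemma 3.1,

$$\big|\mathbb E[H_{n+1}(X_{n+1})\zeta_n\mid X_n]\big|\le C\tau^{3/2}H_n(X_n),\qquad\mathbb E[H_{n+1}(X_{n+1})\zeta_n^2]\le C\tau^2e^{\Lambda_+T}.$$

Since $H_n=\mathcal GH_{n+1}$, the numbers $\mathcal E_n=\mathbb E[H_n(X_n)e_n^2]$ satisfy

$$\mathcal E_{n+1}\le\mathcal E_n+C\tau^{3/2}(e^{\Lambda_+T}\mathcal E_n)^{1/2}+C\tau^2e^{\Lambda_+T}.$$

Summing, we find that $\mathcal E=\max_n\mathcal E_n$ satisfies

$$\mathcal E\le CT(\tau e^{\Lambda_+T}\mathcal E)^{1/2}+C\tau Te^{\Lambda_+T}.$$

This proves (20), because $J=\mathcal E_N$. ∎

### 3.2. The threshold

The main result shows that the first prediction is governed by the single quantity $\tau e^{|\Lambda|T}$.

**Theorem 3.1.** *Assume (i)–(iii), $T\ge T_0$ and $N\ge T^2$. Let $g=\pi_0$ and $p=e^{TA^*}\pi_0$. Then $1\lesssim\|p\|\le C$, and the following hold.*

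*(a) Every near-minimizer satisfies*

$$\|w-p\|\lesssim\big(\tau e^{|\Lambda|T}\big)^{1/2}.$$

*(b) If $\Lambda>0$, then every pair with $J(w,v)\le2J(0,0)$, and in particular every near-minimizer, satisfies*

$$\|w\|\le C\big(\tau e^{\Lambda T}\big)^{-1/2}.$$

*(c) If $\Lambda<0$, then some near-minimizer satisfies*

$$\|w-p\|\gtrsim\big(\tau e^{|\Lambda|T}\big)^{1/2}.$$

**Remark 3.1.** Let $b=-\mu$ and let the observation noise be Gaussian. The error at the first observation in [4, Theorem 3.1] is then a constant multiple of $\|w-p\|_\infty$, which is at least $\|w-p\|$. By (b), any a priori bound $C(T)\tau^\gamma$, $\gamma>0$, for this error that holds for minimizers and all $N\ge T^2$ must have $C(T)\gtrsim e^{\gamma\Lambda T}$. By (15), the residual in that theorem is at least $c(\tau e^{\Lambda T})^{1/2}\|w\|$, however the functions are trained.

*Proof of Theorem 3.1.* Lemma 3.2 gives $\|p\|\le C$. Since $|S_T-S_0|\le\bar\mu T+|B_T|$, at least half of the mass of $p$ lies in $\{|x|\le CT\}$. The Cauchy–Schwarz inequality gives $\frac12\le CT^{(q+d)/2}\|p\|$.

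For (a), combine (19), (20) and (10):

$$\|w-p\|\lesssim e^{\Lambda_-T/2}\big(\tau e^{\Lambda_+T}\big)^{1/2}+\tau.$$

For (b), use (15) and $J(0,0)=\mathbb E\,\pi_0(X_N)^2\le\|\pi_0\|_\infty^2$.

For (c), note that $J_*\ge c\tau T^{-q}$ by (16). Choose $(w,v)$ with $J^{1/2}\le\frac65J_*^{1/2}$, and put

$$s=\tfrac15\big(J_*/\mathbb EH_0(X_0)\big)^{1/2}.$$

Replacing $w$ by $w\pm s$ changes $Y_N$ by $\pm sD_0$. Hence $J(w\pm s,v)^{1/2}\le\frac75J_*^{1/2}$, and both pairs are near-minimizers. One of the functions $w\pm s$ is at distance at least $s$ from $p$. Lemma 3.1 gives $s^2\ge c\tau T^{-q}e^{|\Lambda|T}$. ∎

**Corollary 3.1.** *In the setting of Theorem 3.1, let $\operatorname{err}$ be the supremum of $\|w-p\|/\|p\|$ over all near-minimizers. Fix $\epsilon>0$ and let $T\to\infty$.*

1. *If $N\ge e^{(|\Lambda|+\epsilon)T}$, then $\operatorname{err}\to0$.*
2. *If $T^2\le N\le e^{(|\Lambda|-\epsilon)T}$, then $\liminf\operatorname{err}\ge1$.*
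3. *If $\Lambda>0$ and $T^2\le N\le e^{(\Lambda-\epsilon)T}$, then, uniformly over near-minimizers,*

$$\int_{|x|\le T^2}|w|\,dx\to0,\qquad\text{while}\qquad\int_{|x|\le T^2}p\,dx\to1.$$

*Proof.* The first two statements follow directly from the theorem. For the third, the Cauchy–Schwarz inequality gives $\int_{|x|\le T^2}|w|\lesssim\|w\|$, and we use again $|S_T-S_0|\le\bar\mu T+|B_T|$. ∎

By Proposition 2.1, $b=2\mu$ is the only multiple of $\mu$ with a polynomial threshold. For this choice, (3) is itself a Fokker–Planck operator, namely $f\mapsto\frac12\Delta f+\operatorname{div}(2\mu f)$.

The upper bound extends to the whole filter. Put $\hat p_0=\pi_0$ and $\hat p_{k+1}=L(o_{k+1},\cdot)w_k$. As in [4], the functions $(w_k,v_k)$ take $o_{1:k}$ as an additional input, and their terminal function is $\hat p_k$. The loss is averaged over observations independent of $X$. As in [6], the chain is continued between the steps, so step $k$ starts from $\rho_{kN}$.

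**Corollary 3.2.** *Assume (i)–(iii), $b=2\mu$, $T\ge T_0$ and $N\ge T^2$, and fix $K$. If each $(w_k,v_k)$ is a near-minimizer of its averaged loss, then*

$$\max_{k\le K}\big(\mathbb E\|\hat p_k-p_k\|^2\big)^{1/2}\le CT^CN^{-1/2},$$

*where the expectation is over the observations.*

*Proof.* Denote the $k$th error by $d_k$, so that $d_0=0$. Proposition 3.2 uses the laws of the chain only through (9), and therefore holds at every step. By Lemma 3.2 and (ii), $p_k\in C_b^\infty$ with bounds uniform in $T$ and the observations.

Take the pair in (20) built from $p_k$, and use it with terminal function $\hat p_k$. By (9), the square root of its averaged loss is $\lesssim\tau^{1/2}+d_k$. The same bound then holds for $(w_k,v_k)$. Write

$$w_k-e^{TA^*}p_k=(w_k-P^N\hat p_k)+P^N(\hat p_k-p_k)+(P^N-e^{TA^*})p_k.$$

For fixed observations, apply (19), (9) and (10) to the three terms, and then average. Since $L$ is bounded, we obtain $d_{k+1}\lesssim\tau^{1/2}+d_k$. Induction completes the proof. ∎

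## 4. Examples

### 4.1. Sine drift with a Gaussian prior

Let $d=1$, $\mu(x)=\sin x$ and $b=\beta\mu$. The substitution $\varphi=e^{\beta\cos x}f$ turns (3) into the self-adjoint operator

$$\tfrac12\partial_x^2+\big(2-\tfrac\beta2\big)\cos x-\tfrac{\beta^2}2\sin^2x.$$

Its Rayleigh quotient at $f=(1+\cos x)^2$ gives

$$\Lambda\ge\tfrac45\big(2-\tfrac\beta2\big)-\tfrac3{20}\beta^2-\tfrac27.$$

Thus $\Lambda>\frac32$ for $b=-\mu$, and $\Lambda>\frac34$ for $b=\mu$.

Now let $\pi_0$ be the standard normal density. Condition (iii) fails, but (15) still holds. The semigroup $e^{tA^*}$ is self-adjoint in $L^2(e^{2\cos x}dx)$, so

$$\int p\,\pi_0\,e^{2\cos x}\,dx=\int\big(e^{TA^*/2}\pi_0\big)^2e^{2\cos x}\,dx\ge\frac cT.$$

The last inequality holds because half of the mass lies in an interval of length $CT$. Since $\int\pi_0^2/\pi_0^-<\infty$, we obtain $\|p\|_{L^2(\pi_0^-)}\ge c/T$.

For $b=-\mu$ and $T^2\le N\le e^{3T/2}$, (15) shows that $\|w\|_{L^2(\pi_0^-)}$ is exponentially small for every near-minimizer. The relative error in this norm therefore tends to one, and $\|w-p\|_\infty\ge c/T$ for large $T$.

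### 4.2. Normalization

The experiments in [4] normalize the density, which would undo a collapse by a common factor. In the next example one of two equally likely modes is erased, while the other is learned correctly.

Let $\mu$ and $\pi_0$ satisfy (i)–(iii), fix $\beta<2$, and let $\Lambda>0$ be the eigenvalue for $b=\beta\mu$. Let $0\le\chi\le1$ be smooth, equal to one for $|x|\le1$ and zero for $|x|\ge2$. For $a\ge1$, consider the model

$$\mu^a(x)=\chi(x/a)\mu(x),\qquad b^a=\beta\mu^a,\qquad\pi^a(x)=\tfrac12\pi_0(x)+\tfrac12\pi_0(x-4ae_1).$$

It is not periodic, but it satisfies the conditions of [4] with bounds uniform in $a$. Let $p^a$ be its first prediction.

**Proposition 4.1.** *Fix $\epsilon\in(0,\Lambda)$, and let $T\to\infty$ with $T^2\le N\le e^{(\Lambda-\epsilon)T}$. If $a=a(T,N)$ is sufficiently large, then every pair with $J\le J_*+e^{-T}$ in this model satisfies*

$$\inf_{\lambda\in\mathbb R}\|\lambda w-p^a\|_{L^1(\mathbb R^d)}\ge\tfrac12-o(1).$$

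*Proof.* Let $\mathcal B=\{|x|\le T^2\}$ and $\mathcal B'=\mathcal B+4ae_1$. For $a\ge T^2$, each has mass $\frac12-o(1)$ under $p^a$. Also, $J\le J(0,0)+1\le C$.

Fix $T$ and $N$, and let $a\to\infty$. The weights $H_n$ of the new model converge locally uniformly to those of the periodic model. For large $a$, the local estimate (18) therefore applies to all period cells that meet $\mathcal B$, with weights at least $ce^{\Lambda T}$. It gives

$$\int_{\mathcal B}|w|\,dx\lesssim(\tau e^{\Lambda T})^{-1/2}.\tag{22}$$

Next we consider $\mathcal B'$. Let $\mathcal Q=Y_N-g(X_N)$ be the residual of $(\psi_0,v)$, and put $\Gamma=\prod_{n<N}Z_n/\alpha(X_n)$, with $Z_n$ as in (21). The definition of $\psi_0$ gives $\mathbb E[D_0\mathcal Q\mid X_0]=0$. Successive conditioning in (4), starting from the last step, gives $\mathbb E[\Gamma Y_N\mid X_0]=\psi_0(X_0)$. Hence

$$(\psi_0-P^Ng)(x)=\mathbb E[(\Gamma-D_0)\mathcal Q\mid X_0=x].$$

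We have $\Gamma=D_0=1$ unless the chain visits $\{|x|\le2a\}$. For starting points in $\mathcal B'$, the probability of this event tends to zero uniformly. The fourth moments of $\Gamma$ and $D_0$ are bounded uniformly in $a$ and the starting point, and $\mathbb E\mathcal Q^2\le J\le C$. Therefore $\|\psi_0-P^Ng\|_{L^1(\mathcal B')}\to0$, uniformly over the pairs under consideration.

By the Feynman–Kac formula, $P^Ng$ and $p^a$ both approach the heat evolution of the second mixture component, uniformly on $\mathcal B'$. Moreover, $H_0\to1$ there. Finally, (6) and the density of continuous functions in $L^2(\pi^a)$ give

$$\mathbb E[H_0(X_0)(w-\psi_0)^2(X_0)]\le J-J_*\le e^{-T}.$$

For large $a$, it follows that

$$\int_{\mathcal B'}|w-p^a|\,dx\lesssim e^{-T/2}.\tag{23}$$

If $|\lambda|\le3$, then (22) shows that the error on $\mathcal B$ is at least $\frac12-o(1)$. If $|\lambda|>3$, then (23) shows that the error on $\mathcal B'$ is at least $1-o(1)$. ∎

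### 4.3. Independent copies

The eigenvalue $\Lambda$ is additive over independent coordinates. This produces a lower bound in the dimension when the gap is fixed.

**Proposition 4.2.** *Take $d$ independent copies of a one-dimensional model that satisfies (i)–(iii) and has eigenvalue $\Lambda>0$. Fix $T$ sufficiently large and let $d\to\infty$. Uniformly over $d^2T^2\le N\le e^{\Lambda Td/4}$ and over all pairs with $J(w,v)\le2J(0,0)$, the first prediction satisfies*

$$\|w-p\|_{L^1(\mathbb R^d)}\ge1-o(1).$$

*Proof.* In this proof the constants do not depend on $d$, and a superscript $(1)$ marks one-dimensional objects. We have

$$\alpha(x)\ge e^{-C\tau^2d^2}\prod_i\alpha^{(1)}(x_i),\qquad N\tau^2d^2\le1.$$

Lemma 3.1 gives $H_0,H_1\ge(ce^{\Lambda T})^d$. Since $J\le C^d$, (6) implies

$$\|w-\psi_0\|^2+\mathbb Er_0^2\le(Ce^{-\Lambda T})^d.$$

Let $\bar\psi(y)=\mathbb E\psi_1(y+\sqrt\tau\xi_0)$. This Gaussian integral converges absolutely for almost every $y$, hence for all $y$, and it is smooth. With $z=(X_1-\Phi(X_0))/\sqrt\tau$, we have

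$$\begin{aligned}(\alpha\psi_0-\bar\psi\circ\Phi)(x)&=\mathbb E[Z_0r_0\mid X_0=x],\\ \tau\,\partial_1^2\bar\psi(\Phi(x))&=-\mathbb E[Z_0(z_1^2-1)r_0\mid X_0=x].\end{aligned}$$

The factors multiplying $r_0$ are bounded in mean square, since $\tau|\theta|^2\le C$. Consequently

$$\|\alpha w-\bar\psi\circ\Phi\|+\|(\partial_1^2\bar\psi)\circ\Phi\|\le N(Ce^{-\Lambda T})^{d/2}.\tag{24}$$

Choose $C_1$, independent of $T$, so that $\int p^{(1)}\log\langle x\rangle\,dx<C_1\log T$. Let $\mathcal A\subset\mathbb R^{d-1}$ be the set where

$$\sum_{i\ge2}\log\langle x_i\rangle\le C_1d\log T.$$

By the law of large numbers, $\mathbb R\times\mathcal A$ has $p$-mass $1-o(1)$. On $\mathcal A$ we have $\prod_{i\ge2}\langle x_i\rangle^q\le T^{(q+2)C_1d}\prod_{i\ge2}\langle x_i\rangle^{-2}$. Thus, for $I=[-r,r]$,

$$\int_{I\times\mathcal A}\pi_0^{-1}\,dx\le C_r(CT^C)^d.$$

For large $T$, the Cauchy–Schwarz inequality now shows that both functions in (24) tend to zero in $L^1(I\times\mathcal A)$. By Taylor's formula, $\alpha w$ is within $o(1)$ in this norm of a function that is affine in $\Phi^{(1)}(x_1)$ for each fixed $(x_2,\dots,x_d)$.

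The density $p$ is a product, and $\alpha\to1$ and $\Phi^{(1)}\to\mathrm{id}$ uniformly. Hence

$$\liminf_{d\to\infty}\|w-p\|_{L^1}\ge\inf_{\lambda\text{ affine}}\|\lambda-p^{(1)}\|_{L^1(I)}.$$

Any affine $\lambda$ that does at least as well as zero has $\|\lambda\|_{L^1(I)}\le2$, and so $|\lambda|\le C/r$ on $I$. Restricting the integral to $[-\sqrt r,\sqrt r]$ shows that the right-hand side tends to one as $r\to\infty$. ∎

## 5. Conclusion and outlook

For the periodic models considered here, the choice of auxiliary drift decides whether the deep BSDE filter needs polynomially or exponentially many steps in the observation gap. With $b=-\mu$ or $b=\mu$, the loss favors a vanishing prediction until $\tau$ is of order $e^{-\Lambda T}$, up to polynomial factors. This happens for a linear equation in one dimension, on grids where Euler's method is accurate. For priors with polynomial tails, the choice $b=2\mu$ removes the exponential restriction at the same cost per step.

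The results have the following limits.

- The upper bounds use polynomial tails and the norm of $L^2(\pi_0)$. For Gaussian priors only a lower bound is proved.
- The constants in the upper bounds depend on $d$. We do not claim that $b=2\mu$ avoids the curse of dimensionality.
- For $\Lambda<0$, the lower bound concerns some near-minimizers. An exact minimizer may do better.
- The analysis does not cover the logarithmic filter of [6], controls that also take $Y_n$ as input, or schemes that split a gap into several optimization problems.

## References

[1] K. Andersson, A. Andersson, and C. W. Oosterlee. Convergence of a robust deep FBSDE method for stochastic control. *SIAM J. Sci. Comput.*, 45, 2023.

[2] K. Andersson, A. Andersson, and C. W. Oosterlee. The deep multi-FBSDE method: a robust deep learning method for coupled FBSDEs. arXiv:2503.13193, 2025.

[3] L. Arnold. A formula connecting sample and moment stability of linear stochastic systems. *SIAM J. Appl. Math.*, 44:793–802, 1984.

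[4] K. Bågmark, A. Andersson, and S. Larsson. Nonlinear filtering based on density approximation and deep BSDE prediction. arXiv preprint, 2025.

[5] K. Bågmark, A. Andersson, S. Larsson, and F. Rydin. A convergent scheme for the Bayesian filtering problem based on the Fokker–Planck equation and deep splitting. arXiv:2409.14585, 2024.

[6] K. Bågmark and F. Rydin. High-dimensional Bayesian filtering through deep density approximation. arXiv:2511.07261, 2025.

[7] C. Bender and J. Steiner. A posteriori estimates for backward SDEs. *SIAM/ASA J. Uncertain. Quantif.*, 1:139–163, 2013.

[8] D. Bertsimas, L. Kogan, and A. W. Lo. Hedging derivative securities and incomplete markets: an ε-arbitrage approach. *Oper. Res.*, 49:372–397, 2001.

[9] A. Černý and J. Kallsen. On the structure of general mean-variance hedging strategies. *Ann. Probab.*, 35:1479–1531, 2007.

[10] X. Cheng, Y. Li, and W. Xiong. Deep truncated FBSDE method for high-dimensional nonlinear PDEs and fully coupled FBSDEs. arXiv:2609.39616, 2026.

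[11] W. E, J. Han, and A. Jentzen. Deep learning-based numerical methods for high-dimensional parabolic partial differential equations and backward stochastic differential equations. *Commun. Math. Stat.*, 5:349–380, 2017.

[12] J. Han and J. Long. Convergence of the deep BSDE method for coupled FBSDEs. *Probab. Uncertain. Quant. Risk*, 5:Paper No. 5, 2020.

[13] C. Huré, H. Pham, and X. Warin. Deep backward schemes for high-dimensional nonlinear PDEs. *Math. Comp.*, 89:1547–1579, 2020.

[14] B. Negyesi, Z. Huang, and C. W. Oosterlee. Generalized convergence of the deep BSDE method: a step towards fully-coupled FBSDEs and applications in stochastic control. arXiv:2403.18552, 2024.

[15] S. Park and S. Tu. Integration matters for learning PDEs with backward SDEs. arXiv:2505.01078, 2025.
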